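# Phantom Modes: In the Worst Case, PromptSplit Needs About λ^{-3/2} Gaussian Fourier Features to Measure a Disagreement of Size λ

Claude

*Autonomous unpublished manuscript*

## Abstract

PromptSplit compares two prompt-guided generative models through the eigenvalues of the difference $\Lambda$ of their kernel covariance operators, which it approximates with $r$ random Fourier features. Its stated guarantee is an additive error of order $r^{-1/2}$, so a disagreement of size $\|\Lambda\|=\lambda$ appears to require $\lambda^{-2}$ features. We study how far this can be improved for the Gaussian kernel and equally weighted models. In every fixed dimension, $\lambda^{-3/2}$ features are necessary and sufficient in the worst case, up to logarithms, to obtain all eigenvalues within $\lambda/10$ in expectation. The lower bound is an explicit pair of datasets with identical prompts, on which one large frequency creates a *phantom mode*: a computed eigenvalue far above every true one. We also find the exact exponent of the worst-case error when $\Lambda$ has size $r^{-\alpha}$, $0\le\alpha<1$. This holds in all dimensions if size is the Frobenius norm, and in dimension $o(\log r)$ if size is the operator norm. In unrestricted dimension, we show that $O(\lambda^{-1.867})$ features suffice, and that the computed matrix bounds its own error. Both statements fail for the Laplace kernel.

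## 1 Introduction

Spectral methods compare generative models by looking for the sample types that one model produces more often than another [2, 3]. PromptSplit, introduced by Lotfian, Jalali and Farnia [1], extends this approach to prompt-guided models. It forms the kernel covariance operator of each model's prompt–output pairs and reads the modes of disagreement from

$$\Lambda=C_{T\otimes X}-C_{T\otimes Y}.$$

The eigenvalues decide which modes are reported and how they are ranked. On large datasets, they are computed from a proxy $\widetilde\Lambda_r$ built with $r$ random Fourier features [4] of the Gaussian kernel.

Theorem 1 of [1] states an $O(r^{-1/2})$ bound on the eigenvalue error. This bound does not shrink with $\Lambda$. Yet $\Lambda$ is naturally small in a prompt-level comparison, since spreading a fixed difference over $N$ well-separated prompts divides its eigenvalues by about $N$. This leads to our question: *how many features does PromptSplit need to measure a disagreement of size $\lambda$ to within a fraction of $\lambda$?*

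The additive bound suggests $\lambda^{-2}$. The theory for a single covariance operator suggests $\lambda^{-1}$. For the Gaussian kernel, neither is correct. The table hides logarithmic factors.

| Setting | Features for error $\lambda/10$ when the operator norm is at most $\lambda$ |
|---|---|
| One covariance operator, e.g. [7] | at most $\lambda^{-1}$ |
| Difference, from additive bounds [1, 5] | at most $\lambda^{-2}$ |
| **Difference, Gaussian kernel, fixed dimension** | $\lambda^{-3/2}$, necessary and sufficient |
| **Difference, Gaussian kernel, any dimension** | between $\lambda^{-3/2}$ and $\lambda^{-1.867}$ |
| Difference, Laplace kernel, following [13] | at least $\lambda^{-2}$ |

The lower bound uses the prompt–output product structure. We let the two output distributions differ only at high frequencies, and repeat this difference over $N$ prompts. The true eigenvalues then decay like $1/N$. The row of $\widetilde\Lambda_r$ belonging to an unusually large sampled frequency decays only like $1/\sqrt N$. For large $N$, that row forces an eigenvalue with no counterpart in $\Lambda$.

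The upper bounds show that such rows are the only obstruction. We use Gaussian isoperimetry to prove that the unsampled frequencies cannot contribute much more than the heaviest sampled one.

Altogether, we (i) construct phantom modes, (ii) prove an upper bound that matches them up to logarithms in fixed dimension, (iii) compute the error exponent as a function of the size of $\Lambda$, under the dimension conditions given in the abstract, and (iv) give a dimension-free error certificate.

## 2 Related Works

**Spectral comparison of generative models.** The covariance difference was used in [2] to detect novel modes. Its Fourier approximation was introduced in [3], with eigenvalue error $\widetilde O(r^{-1/4})$. PromptSplit [1] adds the prompt factor and states the rate $O(r^{-1/2})$ in the $\ell_2$ norm. That proof applies the Hoffman–Wielandt inequality to a non-symmetric block matrix, and we do not rely on it. The abstract of [1] also mentions an $O(1/r^2)$ expected deviation, which Theorem 3 below excludes for eigenvalues.

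**Eigenvalues of sampled submatrices.** The proxy is a random principal submatrix of an integral kernel, the setting of [8]. For bounded indefinite matrices, Swartworth and Woodruff [5], improving [6], obtain additive error $\widetilde O(r^{-1/2})$. This is tight for that class, and it is the closest earlier upper bound. The recent work [11] treats row-norm sampling, which depends on the data. Our Lemma 1 adapts the arguments of [5, 6] to a row-norm hypothesis. It borrows their split into large and small eigenvalues and the eigenvalue-dependent tolerance of [5], and it handles the small eigenvalues as in [9, 10].

**Random Fourier features.** Avron et al. [7] give spectral guarantees for positive semidefinite kernel matrices. Their lower bound places a signal beyond the largest sampled frequency, an idea that our construction also uses. Fourier features preserve the kernel distance between two points to relative accuracy for the Gaussian kernel [12], but not for the Laplace kernel [13]. Proposition 3 restates the latter fact for eigenvalues. Bootstrap error estimates for Fourier features appear in [14].

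**Gaussian smoothing.** We combine the Gaussian isoperimetric inequality [15] with a Lipschitz property of Gaussian averages that is familiar from randomized smoothing [16].

## 3 Preliminaries

### 3.1 Covariance Differences and Their Fourier Proxies

After embedding and dividing by the bandwidths, a prompt–output pair is a point $z=(t,x)\in\mathbb R^d$, where $d=d_t+d_x\ge2$. The product of the two Gaussian kernels is $k(z,z')=e^{-\|z-z'\|^2/2}$, with feature map $\phi$.

Let $P$ and $Q$ be the empirical distributions of two finite datasets $\mathcal D_X$ and $\mathcal D_Y$, and put $\mu=P-Q$. This is the weight $\eta=1$ of [1]. We call the datasets *matched* if they have the same list of prompts. Our lower bounds use matched datasets, and our upper bounds hold for all datasets.

Let $\gamma=\mathcal N(0,I_d)$ and $\psi_\omega(z)=(\cos\omega^\top z,\ \sin\omega^\top z)^\top$. For independent $\omega_1,\dots,\omega_r\sim\gamma$, the Fourier feature map is $\widetilde\phi_r(z)=r^{-1/2}(\psi_{\omega_j}(z))_{j\le r}\in\mathbb R^{2r}$. The target and its proxy are

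$$\Lambda=\int\phi\,\phi^\top d\mu,\qquad \widetilde\Lambda_r=\int\widetilde\phi_r\widetilde\phi_r^\top d\mu .$$

For a self-adjoint $A$ of finite rank, let $\lambda_i(A)$ be its $i$-th largest positive eigenvalue, or $0$ if there is none. Define

$$\operatorname{dist}(A,B)=\max_i\max_{\pm}|\lambda_i(\pm A)-\lambda_i(\pm B)|,\qquad \operatorname{err}_r=\operatorname{dist}(\widetilde\Lambda_r,\Lambda).$$

For operators on the same space, Weyl's inequality gives $\operatorname{dist}(A,B)\le\|A-B\|$.

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. The standard normal density, distribution function and tail are $\varphi$, $\Phi$ and $\bar\Phi$. Throughout, $\ell=\log r$, the letters $c,C$ denote positive absolute constants, and $r$ exceeds an absolute constant.

### 3.2 The Frequency Kernel and Its Row Energy

Set $\widehat\mu(u)=\int e^{iu^\top z}d\mu(z)$ and $h(\omega,\omega')=\int\psi_\omega\psi_{\omega'}^\top d\mu\in\mathbb R^{2\times2}$. We may take $\phi(z)$ to be the function $\omega\mapsto\psi_\omega(z)$ in $L^2(\gamma;\mathbb R^2)$. Then $\Lambda$ is the integral operator with kernel $h$, and $\widetilde\Lambda_r$ has blocks $h(\omega_j,\omega_k)/r$. The product formula for cosines gives

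$$\|h(\omega,\omega')\|_F^2=\tfrac12|\widehat\mu(\omega+\omega')|^2+\tfrac12|\widehat\mu(\omega-\omega')|^2\le4. \tag{1}$$

**Definition 1.** The *row energy* of a frequency $\omega$ is

$$R(\omega)=\mathbb E_{\omega'\sim\gamma}\|h(\omega,\omega')\|_F^2=\mathbb E_{\omega'\sim\gamma}|\widehat\mu(\omega+\omega')|^2 .$$

## 4 Main Results

### 4.1 Phantom Modes and the Exponent 3/2

**Theorem 1.** For every $\lambda\in[r^{-1},r^{-2/3}]$, there are matched datasets with $d_t=d_x=1$ such that $\|\Lambda\|\le\lambda$ and

$$\lambda_1(\widetilde\Lambda_r)\ \ge\ \frac{c}{\log r}\,\sqrt\lambda\; r^{-1/3}$$

with probability $1-o(1)$ as $r\to\infty$, uniformly in $\lambda$.

*Proof.* See Appendix A.3.

At $\lambda=1/r$, the leading computed eigenvalue exceeds every true one by a factor of at least $c\,r^{1/6}/\log r$. In fixed dimension, no error can be larger than these phantom modes by more than logarithmic factors.

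**Theorem 2.** For all datasets in $\mathbb R^d$,

$$\mathbb E\operatorname{err}_r\ \le\ C(3\log r)^{d/12+1/2}\sqrt{\|\Lambda\|}\;r^{-1/3}+\frac{C\log r}{r}.$$

*Proof.* See Appendix A.3.

### 4.2 The Error at Each Level of Disagreement

Let $\mathcal E_{\rm op}(r,d,\lambda)$ be the supremum of $\mathbb E\operatorname{err}_r$ over datasets in $\mathbb R^d$ with $\|\Lambda\|\le\lambda$. Define $\mathcal E_F$ in the same way with $\|\Lambda\|_F\le\lambda$. The quantity $\|\Lambda\|_F^2$ is the objective that [1] uses for diffusion guidance.

**Theorem 3.** Fix $\alpha\in[0,1)$, let $r\to\infty$, and let $d=d(r)\ge2$.

(a) For arbitrary $d$, we have $\mathcal E_F(r,d,r^{-\alpha})=r^{-e_F(\alpha)+o(1)}$, where
$$e_F(\alpha)=\tfrac12+\tfrac12\,(2\sqrt\alpha-1)_+^2 .$$

(b) If $d=o(\log r)$, then $\mathcal E_{\rm op}(r,d,r^{-\alpha})=r^{-e_{\rm op}(\alpha)+o(1)}$, where
$$e_{\rm op}(\alpha)=\begin{cases}\frac12,&0\le\alpha\le\frac14,\\[2pt] \frac12+\frac12(2\sqrt\alpha-1)^2,&\frac14\le\alpha\le\frac49,\\[2pt] \frac13+\frac\alpha2,&\frac49\le\alpha<1.\end{cases}$$

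(c) For arbitrary $d$ and $\alpha\le\frac34$,
$$\mathcal E_{\rm op}(r,d,r^{-\alpha})\le r^{-\frac12-\frac12(\sqrt{3\alpha}-1)_+^2+o(1)}.$$

*Proof.* See Appendix A.3.

In the settings of (a) and (b), the exponent $1/2$ can therefore be improved exactly when $\alpha>1/4$. In (b), the error overtakes the signal at $\alpha=2/3$.

Let $r^*(\lambda,d)$ be the least integer such that $\mathcal E_{\rm op}(r,d,\lambda)\le\lambda/10$ for all $r\ge r^*(\lambda,d)$.

**Corollary 1.** For fixed $d\ge2$ and all sufficiently small $\lambda$,

$$\frac{c\,\lambda^{-3/2}}{\log^3(1/\lambda)}\ \le\ r^*(\lambda,d)\ \le\ C_d\,\lambda^{-3/2}\log^{d/4+3/2}(1/\lambda).$$

Moreover, $\sup_d r^*(\lambda,d)\le\lambda^{-(1+\sqrt3/2)-o(1)}$ as $\lambda\to0$.

*Proof.* See Appendix A.3.

### 4.3 The Two Ingredients

These lower bounds all come from one family of examples. Its parameters are the number $N$ of distinct prompts and a number $\beta$ that sets the frequency at which the outputs differ.

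**Proposition 1.** Let $\beta\in[0,1)$, let $1\le N\le r^{1-\beta^2}/\ell^3$ be an integer, and put $\sigma=r^{-(1+\beta^2)/2}N^{-1/2}$. There are matched datasets with $d_t=d_x=1$ such that:

(i) $\|\Lambda\|\le 2r^{-(1+\beta)^2/4}/N$, and $\|\Lambda\|_F\le r^{-(1+\beta)^2/4}$ when $N=1$;

(ii) $\lambda_1(\widetilde\Lambda_r)\ge c\sigma/\ell$ with probability $1-o(1)$, uniformly in $\beta$ and $N$;

(iii) $\mathbb E\operatorname{err}_r\ge c\sigma/\ell^5$.

*Proof.* See Appendix A.1.

Part (iii) holds even when $\sigma$ is far below $\|\Lambda\|$. In that case the error may lie in the interior of the spectrum.

The upper bounds all come from one quantile of the row energy.

**Proposition 2.** In any dimension, if $D\ge4\ell/r$ and $\gamma(R>D)\le\sqrt\ell/r$, then

$$\mathbb E\operatorname{err}_r\le C\sqrt{D\ell/r}.$$

*Proof.* See Appendix A.2.

## 5 An Error Certificate for Gaussian PromptSplit

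Theorems 2 and 3 involve norms of $\Lambda$, which the user does not know. The quantile in Proposition 2, however, can be bounded from the computed matrix.

**Theorem 4.** Let $\rho$ be the largest Euclidean norm of a row of $\widetilde\Lambda_r$. For all datasets in any dimension, with probability at least $0.9$,

$$\operatorname{err}_r\le C\rho\sqrt{\log r}+\frac{C\log r}r .$$

On the same event, $\|\Lambda\|\le C\sqrt{\log r}\,\|\widetilde\Lambda_r\|+C(\log r)/r$.

*Proof.* See Appendix A.4.

Thus $\widetilde O(1/\lambda)$ features already suffice to avoid understating $\|\Lambda\|=\lambda$ by more than a factor $O(\sqrt{\log r})$. The larger requirement in Corollary 1 comes from overstatement. The certificate depends on the choice of kernel, as the two-point example of [13] shows.

**Proposition 3.** Replace the output kernel by the Laplace kernel $e^{-|x-x'|}$ on $\mathbb R$, with its Cauchy frequencies. For every $\lambda\in(0,\frac12]$, there are matched datasets with $\|\Lambda\|=\lambda$ such that $\|\widetilde\Lambda_r\|\le C\lambda^2\sqrt r$ with probability at least $0.9$.

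*Proof.* See Appendix A.5.

The Laplace kernel therefore needs $\Omega(\lambda^{-2})$ features. At $\lambda=r^{-3/4}$, it also violates the conclusion of Theorem 4.

## 6 Conclusion

For the Gaussian kernel, the cost of measuring a small disagreement with PromptSplit lies strictly between the cost for one covariance operator and the cost suggested by additive bounds. In fixed dimension the worst-case exponent is $3/2$, and it is attained when a high-frequency difference recurs over many prompts.

The results concern the eigenvalues of the standard Fourier proxy with $\eta=1$. They do not cover eigenvectors, or estimators that process the features differently. They are also asymptotic, and we make no claim about how often phantom modes occur in practice. In unrestricted dimension, the exact operator-norm exponent remains open between $3/2$ and $1+\sqrt3/2$.

## References

[1] M. Lotfian, M. Jalali, F. Farnia. PromptSplit: Revealing prompt-level disagreement in generative models. arXiv:2602.04009, 2026.

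[2] J. Zhang, C. T. Li, F. Farnia. An interpretable evaluation of entropy-based novelty of generative models. ICML, 2024.

[3] J. Zhang, M. Jalali, C. T. Li, F. Farnia. Unveiling differences in generative models: A scalable differential clustering approach. CVPR, 2025.

[4] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NeurIPS, 2007.

[5] W. Swartworth, D. P. Woodruff. Tight sampling bounds for eigenvalue approximation. arXiv:2411.03227, 2024.

[6] R. Bhattacharjee, G. Dexter, P. Drineas, C. Musco, A. Ray. Sublinear time eigenvalue approximation via random sampling. Algorithmica, 2024.

[7] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. ICML, 2017.

[8] V. Koltchinskii, E. Giné. Random matrix approximation of spectra of integral operators. Bernoulli, 2000.

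[9] M. Rudelson, R. Vershynin. Sampling from large matrices: An approach through geometric functional analysis. J. ACM, 2007.

[10] J. A. Tropp. Norms of random submatrices and sparse approximation. C. R. Math., 2008.

[11] N. Menand, E. Waingarten, D. P. Woodruff. Dimension-free $\ell_2^2$-sampling algorithms for eigenvalue estimation. arXiv:2612.02178, 2026.

[12] D. Chen, J. M. Phillips. Relative error embeddings of the Gaussian kernel distance. ALT, 2017.

[13] K. Cheng, S. H.-C. Jiang, L. Wei, Z. Wei. On the relative error of random Fourier features for preserving kernel distance. ICLR, 2023.

[14] J. Yao, N. B. Erichson, M. E. Lopes. Error estimation for random Fourier features. arXiv:2302.11174, 2023.

[15] C. Borell. The Brunn–Minkowski inequality in Gauss space. Invent. Math., 1975.

[16] H. Salman et al. Provably robust deep learning via adversarially trained smoothed classifiers. NeurIPS, 2019.

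[17] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

[18] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

## Appendix A: Proofs

We use three published inequalities.

- **Isoperimetry** [15]. If $\gamma(A)\ge\Phi(a)$, then the closed $y$-neighborhood of $A$ has measure at least $\Phi(a+y)$.
- **Matrix Bernstein** [17, Theorem 1.4]. Let $X_j$ be independent centered symmetric $p\times p$ matrices with $\|X_j\|\le L$ and $\|\sum\mathbb EX_j^2\|\le v$. Then $\Pr(\|\sum X_j\|\ge t)\le2p\exp\bigl(-\frac{t^2/2}{v+Lt/3}\bigr)$.
- **Rudelson's bound** [18, Theorem 5.48]. For i.i.d. vectors $v_1,\dots,v_r$ in a Euclidean space of any finite dimension,
$$\mathbb E\Bigl\|\sum_j v_jv_j^\top\Bigr\|\le Cr\,\|\mathbb Ev_1v_1^\top\|+C\ell\,\mathbb E\max_j\|v_j\|^2. \tag{2}$$

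### A.1 Proof of Proposition 1

**The datasets.** Put

$$a=\sqrt{2\ell},\qquad\delta=1/a,\qquad U=(1+\beta)a+5\delta,\qquad w=1/(20\ell),$$

and let $K$ be the smallest odd integer at least $150\ell^3$. Note that $w\le\delta$ and $a\le U\le3a$.

The prompts are $t=r,2r,\dots,Nr$. For each prompt $t$ and each $b\in\{0,1\}^K$, form the point $(t,\pi|b|/U)$, where $|b|$ is the number of ones. Put this point in $\mathcal D_X$ if $|b|$ is even, and in $\mathcal D_Y$ otherwise. The datasets are matched.

We have $\mu=\nu\otimes\mu_1$, where $\nu$ is uniform on the prompts and

$$|\widehat\mu_1(u)|=2\,\bigl|\sin\tfrac{\pi u}{2U}\bigr|^K .$$

Use $1-Kx^2/2\le\cos^Kx\le e^{-Kx^2/2}$ on $[0,\pi/2]$, together with $\delta/U\ge1/(6\ell)$ and $U^2\ge2\ell$. This gives

$$|\widehat\mu_1(u)|\le2r^{-5}\ \text{ if }|u|\le U-\delta,\qquad |\widehat\mu_1(u)|\ge1\ \text{ if }|u-U|\le w. \tag{3}$$

**Part (i).** The operator factors as $\Lambda=C_T\otimes\Lambda_1$, where $C_T$ is the prompt covariance and $\Lambda_1$ is the covariance difference for $\mu_1$. For a standard normal $Z$, equations (1) and (3) give

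$$\|\Lambda_1\|_F^2=\mathbb E|\widehat\mu_1(\sqrt2Z)|^2\le4r^{-10}+4e^{-(U-\delta)^2/4}\le r^{-(1+\beta)^2/2}.$$

The last step uses $(U-\delta)^2/4\ge(1+\beta)^2\ell/2+2$.

Distinct prompts have kernel value at most $e^{-r^2/2}$. So the $N$ nonzero eigenvalues of $C_T$ lie in $[1-r^{-5},1+r^{-5}]/N$, and the only one equals $1$ when $N=1$. This proves (i).

Since $\Lambda_1$ has rank at most $K+1$, we also obtain the following fact.

$(\ast)$ Every eigenvalue of $\Lambda$, including $0$, lies within $r^{-5}$ of a fixed set of at most $K+2$ numbers.

**Partners.** Write a frequency as $\omega=(\xi,\zeta)$, with prompt coordinate $\xi$ and output coordinate $\zeta$. Call $\omega'$ a *partner* of $\omega$ if $|\zeta+\zeta'-U|\le w$ and $r(\xi+\xi')$ lies within $1/N$ of $2\pi\mathbb Z$. The second condition gives $|\widehat\nu(\xi+\xi')|\ge\cos\frac12\ge\frac12$. By (1) and (3), partners therefore satisfy $\|h(\omega,\omega')\|_F^2\ge1/8$.

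Fix $\omega$ with $\zeta\in[a-\delta\log\ell,\ a+3\delta]$, and draw $\omega'\sim\gamma$. The density of $r(\xi+\xi')$ modulo $2\pi$ is at least $1/8$ for large $r$. So the prompt condition has probability at least $1/(4N)$.

The output condition asks $\zeta'$ to lie in an interval of length $2w$ inside $[0,\ \beta a+(6+\log\ell)\delta]$. On that range, $\varphi\ge cr^{-\beta^2}/\ell$. The two conditions are independent, so $\omega'$ is a partner with probability at least

$$p_0=\frac{c\,r^{-\beta^2}}{N\ell^2},\qquad\text{and}\qquad rp_0\ge c\ell .$$

By Chebyshev's inequality, any $r/2$ or more independent frequencies contain at least $rp_0/4$ partners with probability $1-O(1/\ell)$. On this event, consider the two rows of the proxy belonging to $\omega$, restricted to the partners' columns. This submatrix has operator norm at least

$$\Bigl(\frac12\cdot\frac{rp_0}{4}\cdot\frac1{8r^2}\Bigr)^{1/2}\ge\frac{c\sigma}{\ell}. \tag{4}$$

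**Part (ii).** The interval $[a-\delta\log\ell,\ a-\delta(\log\ell-1)]$ has Gaussian measure at least $c\sqrt\ell/r$. With probability $1-o(1)$, it contains one of $\zeta_1,\dots,\zeta_{\lfloor r/2\rfloor}$. Applying (4) with the remaining frequencies gives $\|\widetilde\Lambda_r\|\ge c\sigma/\ell$ with probability $1-o(1)$.

Because $K$ is odd, the reflection $z\mapsto((N+1)r,\ K\pi/U)-z$ sends $\mu$ to $-\mu$. It also preserves all inner products $\widetilde\phi_r(z)^\top\widetilde\phi_r(z')$. Hence $\widetilde\Lambda_r$ and $-\widetilde\Lambda_r$ have the same spectrum, and $\lambda_1(\widetilde\Lambda_r)=\|\widetilde\Lambda_r\|$.

**Part (iii).** We compare two proxies that differ in one frequency. Draw $\omega_2,\dots,\omega_r$ from $\gamma$. Let $M$ be the proxy obtained when $\omega_1$ is conditioned on $\zeta_1\in I=[a+2\delta,a+3\delta]$. Let $M'$ be the proxy obtained when it is instead conditioned on $|\zeta_1|\le\delta$. Put

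$$\varepsilon=\max\{\operatorname{dist}(M,\Lambda),\ \operatorname{dist}(M',\Lambda)\}.$$

Let $\mathcal G$ be the event that $|\zeta_k|\le a$ for all $k\ge2$. It has probability $1-O(1/a)$.

Under the original sampling, the $r$ events "$\zeta_j\in I$ and $|\zeta_k|\le a$ for all $k\ne j$" are disjoint. Also, $\Pr(\zeta_1\in I)\ge c\delta/r$. By symmetry, $\mathbb E\operatorname{err}_r\ge c\delta\,\mathbb E[\operatorname{dist}(M,\Lambda);\mathcal G]$. The same inequality holds for $M'$, because $\Pr(|\zeta_1|\le\delta)\ge c\delta$. Therefore

$$\mathbb E\operatorname{err}_r\ge c\delta\,\mathbb E[\varepsilon;\mathcal G]. \tag{5}$$

Let $J\subseteq\{2,\dots,r\}$ index the partners of the first frequency of $M$, and let $O=\{2,\dots,r\}\setminus J$. With probability $1-o(1)$, both $\mathcal G$ and $|J|\ge rp_0/4$ hold. We bound $\varepsilon$ from below on this event.

Every frequency of $M'$ has $|\zeta|\le a$, and those indexed by $\{1\}\cup J$ have $|\zeta|\le U-a-\delta$. By (1) and (3), each block of $M'$ outside $O\times O$ has Frobenius norm at most $2r^{-6}$. The matrices $M$ and $M'$ agree on $O\times O$, so

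$$\|M'\|_*\le\|M_{OO}\|_*+3r^{-4}.$$

Deleting the two off-diagonal blocks of a partitioned matrix does not increase its trace norm. Together with (4), this gives

$$\|M\|_*\ge\|M_{OO}\|_*+\|M_{O^cO^c}\|_*\ge\|M_{OO}\|_*+c\sigma/\ell .$$

Since $\sigma\ge1/r$, we conclude that

$$\|M\|_*-\|M'\|_*\ge c\sigma/\ell. \tag{6}$$

Now write $n_A(\tau)=\#\{i:\lambda_i(A)>\tau\}$, so that $\|A\|_*=\int_0^\infty(n_A+n_{-A})\,d\tau$. The matrix $M-M'$ has rank at most $4$, so $|n_M-n_{M'}|\le4$.

If $\tau>0$ is farther than $\varepsilon$ from every $\lambda_i(\Lambda)$, then $n_M(\tau)=n_\Lambda(\tau)=n_{M'}(\tau)$. By $(\ast)$, the remaining $\tau$ have total length at most $2(K+2)(\varepsilon+r^{-5})$. The same argument applies to $-M$ and $-M'$. Thus

$$\|M\|_*-\|M'\|_*\le16(K+2)(\varepsilon+r^{-5}).$$

Comparing with (6) gives $\varepsilon\ge c\sigma/\ell^4$. Substituting in (5) proves (iii). ∎

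### A.2 Proof of Proposition 2

We first treat kernels whose row energy is bounded everywhere.

**Lemma 1.** Let $F:\mathbb R^d\to\mathbb R^{p\times2}$ satisfy $\mathbb E_\gamma FF^\top=I_p$. Let $\Theta=\operatorname{diag}(\theta_i)$ and $g(\omega,\omega')=F(\omega)^\top\Theta F(\omega')$. Suppose that $\ell/r\le D\le4$ and that, for all $\omega,\omega'$ outside a null set,

$$\|g(\omega,\omega')\|_F\le2,\qquad\|\Theta F(\omega)\|_F^2\le D .$$

Then $G=r^{-1}[g(\omega_j,\omega_k)]_{j,k\le r}$ satisfies $\mathbb E\operatorname{dist}(G,\Theta)\le C\sqrt{D\ell/r}$.

*Proof.* Put $\varepsilon=4\sqrt{D\ell/r}$, so $\varepsilon\ge4\ell/r$. Use the subscript $o$ for the indices with $|\theta_i|\ge4\varepsilon$, and $m$ for the others. This splits $g=g_o+g_m$ and $G=G_o+G_m$, and

$$\operatorname{dist}(G,\Theta)\le\|G_m\|+\operatorname{dist}(G_o,\Theta_o)+4\varepsilon .$$

We have $\|\Theta\|_F^2=\mathbb E\|\Theta F\|_F^2\le D$. So $\|\Theta\|\le2$, and $\Theta_o$ has at most $r$ entries.

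Writing $g_o(\omega,\omega')=(\Theta_oF_o(\omega))^\top\Theta_o^{-1}(\Theta_oF_o(\omega'))$ shows that $\|g_o\|_F\le D/(4\varepsilon)$. Both $\|g_o\|_F$ and $\|g_m\|_F$ are therefore at most

$$B=2+D/(4\varepsilon)\le r\varepsilon/\ell .$$

*Large eigenvalues.* Let $V=r^{-1/2}[F_o(\omega_1),\dots,F_o(\omega_r)]$ and $S=VV^\top$, so that $G_o=V^\top\Theta_oV$. Consider the positive multiples $\tau$ of $4\varepsilon$ up to $2+8\varepsilon$. There are at most $r$ of them. For each one, set

$$W=\operatorname{diag}(w_i),\qquad w_i=\frac\varepsilon\tau+\frac{\varepsilon\tau}{\theta_i^2},\qquad Y_j=W^{-1/2}F_o(\omega_j)F_o(\omega_j)^\top W^{-1/2}.$$

Then $Y_j\succeq0$, $\|Y_j\|\le D/(\varepsilon\tau)$ and $\mathbb EY_j=W^{-1}\preceq(\tau/\varepsilon)I$. So $\|Y_j-\mathbb EY_j\|$ and $\|\mathbb EY_j^2\|$ are both at most $D/\varepsilon^2=r/(16\ell)$. Matrix Bernstein with $t=r$ gives

$$I-W\preceq S\preceq I+W \tag{7}$$

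except with probability $2r^{-5}$. Hence (7) holds for all these $\tau$ except with probability $2r^{-4}$.

Let $\operatorname{neg}(\cdot)$ count negative eigenvalues. Compute the inertia of $\begin{pmatrix}\tau I&V^\top\\V&\Theta_o^{-1}\end{pmatrix}$ through each of its two Schur complements. This gives

$$n_{G_o}(\tau)=\operatorname{neg}(\tau\Theta_o^{-1}-S)-\operatorname{neg}(\Theta_o). \tag{8}$$

We claim that $w_i<|\tau/\theta_i-1|$ whenever $|\tau-\theta_i|>4\varepsilon$, a condition that every negative $\theta_i$ meets. For $\theta_i<0$, the claim follows from $w_i\le\frac14+\frac{\tau}{4|\theta_i|}$. For $\theta_i>0$, it follows from

$$\theta_iw_i=\varepsilon\Bigl(\frac{\theta_i}\tau+\frac\tau{\theta_i}\Bigr)\le2\varepsilon+\frac{\varepsilon|\tau-\theta_i|}{\min(\tau,\theta_i)}\le2\varepsilon+\frac{|\tau-\theta_i|}4<|\tau-\theta_i| .$$

Substituting (7) in (8) now gives

$$\#\{i:\theta_i>\tau+4\varepsilon\}\le n_{G_o}(\tau)\le\#\{i:\theta_i>0,\ \theta_i\ge\tau-4\varepsilon\},$$

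where $i$ ranges over the entries of $\Theta_o$.

Write $\theta=\lambda_i(\Theta_o)$. A grid point in $(\theta+4\varepsilon,\theta+8\varepsilon]$ shows that $\lambda_i(G_o)\le\theta+8\varepsilon$. If $\theta>8\varepsilon$, a grid point in $[\theta-8\varepsilon,\theta-4\varepsilon)$ shows that $\lambda_i(G_o)\ge\theta-8\varepsilon$. The same argument applies to $-\Theta_o$, so $\operatorname{dist}(G_o,\Theta_o)\le8\varepsilon$.

On the exceptional event the distance is at most $B+2$. Its expectation is therefore at most $C\varepsilon$.

*Small eigenvalues.* The block diagonal of $G_m$ has norm at most $B/r\le\varepsilon$. The rest of $G_m$ equals $4\,\mathbb E_T[\Pi_TG_m\Pi_{T^c}]$, where $T$ is a uniformly random set of block indices and $\Pi_T$ is the coordinate projection.

For fixed $T$, the nonzero part of $\Pi_TG_m\Pi_{T^c}$ is distributed as a submatrix of $r^{-1}[g_m(\omega_j,\omega'_k)]$, where $(\omega'_k)$ is an independent sample. We treat the four entries of $g_m$ separately. It then suffices to prove $\mathbb E\|H\|^2\le Cr^2\varepsilon^2$ for

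$$H_{jk}=f(\omega_j)^\top u_k,\qquad u_k=\Theta_mf'(\omega'_k),$$

where $f$ and $f'$ are columns of $F_m$. Note that $\mathbb Eff^\top\preceq I$ and $\mathbb Ef'f'^\top\preceq I$.

Given $(\omega_k')$, the rows $v_j$ of $H$ are i.i.d., and their second-moment matrix has norm at most $\|\sum_ku_ku_k^\top\|$. By (2),

$$\mathbb E\Bigl\|\sum_ku_ku_k^\top\Bigr\|\le Cr\varepsilon^2+C\ell D .$$

Given $\omega_j$, the quantity $\|v_j\|^2$ is a sum of $r$ independent terms in $[0,B^2]$, each of mean at most $D$. Hence $\mathbb Ee^{\|v_j\|^2/B^2}\le e^{2rD/B^2}$, and Jensen's inequality gives $\mathbb E\max_j\|v_j\|^2\le2rD+B^2\ell$. Applying (2) conditionally on $(\omega'_k)$ yields

$$\mathbb E\|H\|^2\le C(r^2\varepsilon^2+r\ell D+B^2\ell^2)\le Cr^2\varepsilon^2 .\qquad∎$$

The next lemma controls the frequencies of large row energy.

**Lemma 2.** If $\gamma\bigl(R>4\bar\Phi(b)\bigr)\le\bar\Phi(a)$, then for every $y\ge0$,

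$$\gamma\bigl(R>4\bar\Phi(b-y)\bigr)\le\bar\Phi(a+y).$$

*Proof.* We may assume $\mu\ne0$. The function $f=|\widehat\mu|^2/4$ is continuous, takes values in $[0,1]$, vanishes at $0$ and is not identically zero. So $s=\Phi^{-1}(R/4)$ is finite.

Consider all $[0,1]$-valued functions with mean $\Phi(s(\omega))$ under $\mathcal N(\omega,I)$. By the Neyman–Pearson lemma, the indicator of a half-space has the largest mean under $\mathcal N(\omega+v,I)$, and that mean is $\Phi(s(\omega)+\|v\|)$. Since $f$ is one of these functions, $s$ is $1$-Lipschitz (cf. [16]).

The set $\{s\le-b\}$ has measure at least $\Phi(a)$, and its $y$-neighborhood lies in $\{s\le y-b\}$. Isoperimetry gives the claim. ∎

*Proof of Proposition 2.* Since $R\le4$, we may assume $D\le4$. We first show that

$$\mathbb E[R;\,R>D]\le CD\ell/r. \tag{9}$$

This is trivial for $D=4$. Otherwise, define $a$ and $b$ by $\bar\Phi(a)=\sqrt\ell/r$ and $4\bar\Phi(b)=D$. Then $b\le a$ and $0<a\le\sqrt{2\ell}$. By Lemma 2,

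$$\mathbb E[R;\,R>D]\le D\bar\Phi(a)+4\int_0^\infty\bar\Phi(a+y)\,\varphi(b-y)\,dy .$$

We have $\bar\Phi(a+y)\le\bar\Phi(a)e^{-ay-y^2/2}$ and $\varphi(b-y)=\varphi(b)e^{by-y^2/2}$. Since $b\le a$, the integral is at most $\bar\Phi(a)\varphi(b)$. The Mills-ratio bound $\varphi(b)\le(1+b_+)\bar\Phi(b)$ then bounds the right side by $(2+a)D\bar\Phi(a)$. This proves (9).

Let $A=\{R\le D\}$ and $g(\omega,\omega')=1_A(\omega)1_A(\omega')h(\omega,\omega')$. This kernel has finite rank. Diagonalizing its integral operator $\Lambda_g$ puts it in the form of Lemma 1, with

$$\|\Theta F(\omega)\|_F^2=\mathbb E_{\omega'}\|g(\omega,\omega')\|_F^2\le D .$$

By (9),

$$\|\Lambda-\Lambda_g\|_F^2=\mathbb E\|h-g\|_F^2\le2\,\mathbb E[R;\,R>D]\le CD\ell/r .$$

The same bound holds for the expected squared Frobenius norm of the block off-diagonal part of $\widetilde\Lambda_r-G$. The block diagonal part has operator norm at most $2/r$. The result now follows from Lemma 1 and

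$$\operatorname{err}_r\le\|\widetilde\Lambda_r-G\|+\operatorname{dist}(G,\Theta)+\|\Lambda_g-\Lambda\| .\qquad∎$$

### A.3 Proofs of Theorems 1–3 and Corollary 1

It remains to relate the row energy to the norms of $\Lambda$. The constant $1/6$ in the next lemma produces the exponent $3/2$.

**Lemma 3.** In any dimension,

$$\mathbb ER=\|\Lambda\|_F^2,\qquad\mathbb ER^2\le4\|\Lambda\|^2,\qquad R(\omega)\le2\,(4/3)^{d/2}\,\|\Lambda\|\,e^{\|\omega\|^2/6}.$$

*Proof.* The first identity follows from Definition 1.

The complex features $\omega\mapsto e^{i\omega^\top z}$ also have Gram kernel $k$. So the self-adjoint operator on $L^2(\gamma;\mathbb C)$ with kernel $\widehat\mu(\omega-\omega')$ has norm $\|\Lambda\|$. By symmetry of $\gamma$, so does the operator with kernel $\widehat\mu(\omega+\omega')$. Now write

$$|\widehat\mu(\omega+\omega')|^2=\int e^{-i\omega^\top z}\;\widehat\mu(\omega+\omega')\;e^{-i\omega'^\top z}\,d\mu(z).$$

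Multiplication by $e^{-i\omega^\top z}$ is unitary, and $\mu$ has total variation at most $2$. Hence the operator $\mathcal T$ with kernel $|\widehat\mu(\omega+\omega')|^2$ satisfies $\|\mathcal T\|\le2\|\Lambda\|$. Since $R=\mathcal T1$, the second claim follows.

Fix $\omega$, and let $f$ be the density of $\mathcal N(\omega/2,I/2)$ with respect to $\gamma$. The sum of two independent draws from this law is $\mathcal N(\omega,I)$, so $R(\omega)=\langle f,\mathcal Tf\rangle$. A Gaussian integral gives $\|f\|_{L^2(\gamma)}^2=(4/3)^{d/2}e^{\|\omega\|^2/6}$, which proves the third claim. ∎

**Proof of Theorem 1.** For any $\lambda\in[r^{-1},r^{-4/9}]$, take

$$\beta=\tfrac13,\qquad N=\lceil2r^{-4/9}/\lambda\rceil. \tag{10}$$

Then $N\le3r^{-4/9}/\lambda\le r^{8/9}/\ell^3$, so Proposition 1 applies. It gives $\|\Lambda\|\le\lambda$, with $\sigma\ge\sqrt{\lambda/3}\;r^{-1/3}$. Part (ii) completes the proof. ∎

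**Proof of Theorem 2.** We have $\mathbb E\exp\bigl((1-1/\ell)\|\omega\|^2/2\bigr)=\ell^{d/2}$. By Markov's inequality, outside a set of measure $1/r$,

$$e^{\|\omega\|^2/2}\le(r\ell^{d/2})^{1+2/\ell}.$$

For large $r$, we have $(4/3)^3\ell^{2/\ell}\le3$. Lemma 3 then gives $R\le4(3\ell)^{d/6}r^{1/3}\|\Lambda\|$ outside that set. Apply Proposition 2 with $D$ equal to this bound plus $4\ell/r$. ∎

**Proof of Theorem 3.** *Lower bounds.* Padding the data with zero coordinates changes neither spectrum, so $d=2$ suffices. Use Proposition 1 with $N=1$ and $\beta=(2\sqrt\alpha-1)_+$. This gives $\|\Lambda\|\le\|\Lambda\|_F\le r^{-\alpha}$ and $\sigma=r^{-e_F(\alpha)}$. Part (iii) proves the lower bound in (a), and in (b) for $\alpha\le4/9$. For $\alpha\ge4/9$, use part (iii) with (10) and $\lambda=r^{-\alpha}$.

*Upper bounds.* For $\alpha=0$, use Proposition 2 with $D=4$. For $\alpha>0$, consider any sequence of datasets satisfying the norm constraint. We claim that for fixed $s,u\in(0,1]$,

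$$\gamma(R>r^{-s^2})\le r^{-u^2+o(1)}\quad\Longrightarrow\quad\mathbb E\operatorname{err}_r\le r^{-\frac12-\frac12(s+u-1)_+^2+o(1)}. \tag{11}$$

To prove this, define $b$, $a$ and $y\ge0$ by

$$4\bar\Phi(b)=r^{-s^2},\qquad\bar\Phi(a)=\max\{r^{-u^2+o(1)},\,1/r\},\qquad\bar\Phi(a+y)=1/r .$$

Gaussian tail asymptotics give $b-y=(s+u-1+o(1))\sqrt{2\ell}$. By Lemma 2, Proposition 2 applies with

$$D=4\bar\Phi(b-y)+4\ell/r=r^{-(s+u-1)_+^2+o(1)},$$

which proves (11). We now check its hypothesis in each case, using Lemma 3 and Markov's inequality.

(a) We have $\gamma(R>r^{-\alpha})\le r^{-\alpha}$. Take $s=u=\sqrt\alpha$.

(b) Let $q=3(1-d/\ell)$, which tends to $3$. The pointwise bound in Lemma 3 gives

$$\mathbb ER^q\le(2r^{-\alpha})^q(4/3)^{qd/2}(\ell/d)^{d/2}=r^{-3\alpha+o(1)},$$

because $d=o(\ell)$. So the hypothesis holds whenever $u^2=3(\alpha-s^2)$. For $\alpha\le4/9$, take $(s,u)=(\frac12\sqrt\alpha,\frac32\sqrt\alpha)$. For $\alpha\ge4/9$, take $(s,u)=(\sqrt{\alpha-1/3},\,1)$.

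(c) Since $\mathbb ER^2\le4r^{-2\alpha}$, the hypothesis holds whenever $u^2=2(\alpha-s^2)$. Take $s=\sqrt{\alpha/3}$ and $u=2s$. Here $u\le1$ because $\alpha\le3/4$. ∎

**Proof of Corollary 1.** Suppose $1/\lambda\le r\le c'\lambda^{-3/2}/\log^3(1/\lambda)$, where $c'$ is a small absolute constant. Theorem 1 gives $\lambda_1(\widetilde\Lambda_r)\ge2\lambda$ with probability at least $1/2$. Hence $\mathbb E\operatorname{err}_r\ge\lambda/2$, which proves the lower bound. The upper bound for fixed $d$ follows by substituting in Theorem 2.

For the last claim, let $e(\alpha)=\frac12+\frac12(\sqrt{3\alpha}-1)_+^2$. On $[0,\frac34]$, we have $e(\alpha)>\alpha$ exactly when $\alpha<(\sqrt3-1)^2=(1+\sqrt3/2)^{-1}$. Fix $\theta>1+\sqrt3/2$. Then $e(\alpha)-\alpha\ge\kappa$ on $[0,1/\theta]$, for some $\kappa>0$.

The bound in Theorem 3(c) is uniform in $d$, since $d(r)$ was arbitrary. It is also uniform in $\alpha$, since its left side is monotone in $\alpha$ and $e$ is continuous. For $r\ge\lambda^{-\theta}$, write $\lambda=r^{-\alpha}$ with $\alpha\le1/\theta$. The expected error is then at most $\lambda r^{-\kappa+o(1)}$, which is below $\lambda/10$ for small $\lambda$. ∎

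### A.4 Proof of Theorem 4

Let $D$ be the least number that satisfies both hypotheses of Proposition 2. It exists because $D\mapsto\gamma(R>D)$ is right-continuous. By Markov's inequality, $\operatorname{err}_r\le C\sqrt{D\ell/r}$ with probability at least $0.95$. If $D=4\ell/r$, this is the desired bound.

Otherwise, minimality gives $\gamma(R\ge D)\ge\sqrt\ell/r$. With probability at least $1-e^{-\sqrt\ell/3}$, some $j\le r/2$ has $R(\omega_j)\ge D$. Condition on the first half of the sample, and fix such a $j$.

The sum $\sum_{k>r/2}\|h(\omega_j,\omega_k)\|_F^2$ has independent terms in $[0,4]$ and mean at least $rD/2\ge2\ell$. By Chebyshev's inequality, it is at least $rD/4$ with probability at least $1-8/\ell$. One of the two rows of $\widetilde\Lambda_r$ belonging to $\omega_j$ then has squared norm at least $D/(8r)$.

So $\sqrt{D/r}\le\sqrt8\,\rho$ with probability $1-o(1)$, which proves the first inequality. The second follows from $\rho\le\|\widetilde\Lambda_r\|$ and $\|\Lambda\|\le\|\widetilde\Lambda_r\|+\operatorname{err}_r$. ∎

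### A.5 Proof of Proposition 3

Use one prompt, with output $0$ in $\mathcal D_X$ and output $x_0>0$ in $\mathcal D_Y$, where $1-e^{-2x_0}=\lambda^2$. Then $x_0\le\lambda^2$. For unit vectors $u$ and $v$, we have $\|uu^\top-vv^\top\|^2=1-\langle u,v\rangle^2$. Hence $\|\Lambda\|=\lambda$.

Let $\zeta_j$ be the standard Cauchy output frequencies, and put $\widetilde k=r^{-1}\sum_j\cos(\zeta_jx_0)$. Then

$$\|\widetilde\Lambda_r\|^2=1-\widetilde k^2\le2(1-\widetilde k)\le\frac{\lambda^4}r\sum_j\zeta_j^2 .$$

We have $\Pr(\max_j|\zeta_j|>20r)\le0.04$ and $\mathbb E[\zeta_j^2;\,|\zeta_j|\le20r]\le13r$. By Markov's inequality, $\sum_j\zeta_j^2\le260r^2$ with probability at least $0.9$. On that event, $\|\widetilde\Lambda_r\|\le C\lambda^2\sqrt r$. ∎
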